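# Optimal Self-Improving Sorting and Delaunay Triangulation for Mixtures of Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-improving algorithm studies samples from an unknown input distribution and then solves new instances in time governed by the entropy $H$ of the output. For product distributions, the optimal time $O(n+H)$ is known for sorting and for planar Delaunay triangulation (Ailon et al. 2011). For a hidden mixture of $K$ product distributions, however, the best known bound is $O(n\log K+H)$ (Cheng, Jin and Yan 2020; Cheng and Wong 2021). This is no better than the worst case once $K$ is a power of $n$.

In this paper, we remove $K$ from the bound. We view the input as a draw from a mixture of random utility models and use spectral clustering to send it, in sublinear time, to a suitable single-model solver. For $K\le n/\lceil\log n\rceil^6$, polynomial training gives time $O(n+H)$ for both problems, and sorting takes only $H+O(n)$ comparisons. A second clustering rule gives optimal sorting time for all $K\le 2^{\sqrt n}$, with storage about $(Kn)^{1+\varepsilon}$. Neither result assumes separated components or a lower bound on the mixing weights.

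## 1 Introduction

Sorting $n$ numbers takes $\Theta(n\log n)$ comparisons in the worst case, but inputs that come repeatedly from one source can be much easier. If the output has entropy $H$, an algorithm that learns about its input through binary tests needs at least $H$ tests on average, and hence time $\Omega(n+H)$. A *self-improving algorithm* (Ailon et al. 2011) tries to meet this bound without being told the source. It first builds data structures from independent training instances. Its expected time on a new instance is called its *limiting complexity*.

Some assumption on the source is needed, since Ailon et al. show that arbitrary distributions require exponential storage. They assume that the $n$ items are independent. This excludes a source that serves several kinds of users, and a mixture is the natural model for such a source.

**Problem Descriptions.** A hidden label $Z\in[K]$ equals $k$ with probability $\beta_k\ge0$. Given $Z=k$, the items of the instance $x=(x_1,\dots,x_n)$ are independent with laws $P^k_1,\dots,P^k_n$. Thus $x$ has law
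$$P=\sum_{k=1}^K\beta_kP^k,\qquad P^k=P^k_1\otimes\dots\otimes P^k_n .\tag{1}$$
The algorithm knows only $n$ and $K$, and never sees a label. We consider two outputs.

- *Sorting.* The items are real numbers with arbitrary laws. The output is their ranking $\pi(x)$, with ties broken by index. Items are accessed only by comparisons, with each other or with stored training items. Replacing $x_i$ by the lexicographic key $(x_i,i,U_i)$, with independent uniform $U_i$, leaves $\pi$ unchanged. We therefore treat the laws as atomless.
- *Delaunay triangulation.* The items are points inside a known bounding triangle, and their laws give no mass to any line or circle. The output is the labelled plane graph $\mathrm{DT}(x)$.

We write $H$ for the entropy of the output, $H_k$ for its entropy under $P^k$, and $\bar H=\sum_k\beta_kH_k\le H$. Logarithms are binary and $\Lambda=\lceil\log n\rceil$. We work on a randomized real RAM, treat the SVD as exact, and take $n$ larger than an absolute constant.

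**Prior Works.** For $K=1$, Ailon et al. (2011) attain $O((n+H)/\varepsilon)$ for both problems with storage $O(n^{1+\varepsilon})$. Cheng, Jin and Yan (2020) study model (1) and sort in time $O((n\log K+H)/\varepsilon)$, which they note is optimal for constant $K$. Cheng and Wong (2021) obtain the same bound for Euclidean Voronoi diagrams, and so for Delaunay triangulations, when $K=o(\sqrt n)$ and all weights are $\Omega(1/n)$. Cheng et al. (2020) treat a different kind of dependence, within hidden groups of items. To our knowledge, it has remained open whether the term $n\log K$ can be avoided.

One might try to learn $P$ first. A polynomial-time method for doing so with growing $K$ would settle long-standing questions about learning decision trees (Feldman, O'Donnell and Servedio 2008). Even if $P$ were known, evaluating $K$ likelihoods directly would cost $Kn$ per instance.

Our approach comes from learning to rank. Sorting independent utilities defines a random utility model (RUM), so $\pi(x)$ follows a mixture of RUMs. Nguyen and Zhang (2023) learn mixtures of Plackett–Luce models by embedding each sample as a vector of comparison outcomes, clustering these vectors spectrally without a spectral gap condition, and fitting one model per cluster. They point out that the procedure extends to general RUMs. We turn it into the first step of a sorting algorithm.

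**Our Contributions.** We give self-improving algorithms for model (1) that

- sort with $H+O(n)$ comparisons, and sort or triangulate in time $O(n+H)$, whenever $K\le n/\Lambda^6$;
- sort in time $O(n+H)$ for all $K\le2^{\sqrt n}$, from a number of training instances that is optimal up to a factor $(Kn)^\varepsilon$ and logarithms;
- apply to every mixture, including those whose labels cannot be recovered.

## 2 The Routing Algorithms

Each algorithm stores several single-model solvers, which we call *templates*, and a *router* that chooses one for each instance. Section 2.1 describes templates. Sections 2.2 and 2.3 construct the spectral router, and Section 2.4 gives a router for large $K$. Every sampling step uses fresh training instances.

### 2.1 Templates

Templates are the structures of Ailon et al. (2011), modified to tolerate a few items from the wrong distribution.

> **Algorithm 1: Template Fitting**
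>
> **Input:** $r$ instances. **Output:** A template.
>
> 1. Choose a set $V$ of pivots and $J=O(n)$ cells.
>    - *Sorting:* $V$ consists of the items of ranks $r,2r,\dots,(n-1)r$ among all $rn$ items. The cells are the $J=n$ resulting right-closed intervals.
>    - *Delaunay:* $V$ consists of the three bounding corners and $O(n)$ sample points that meet every open disk containing more than $r$ sample points. The cells are the triangles of $\mathrm{DT}(V)$.
> 2. Let $\hat P_i(b)$ be the fraction of instances whose $i$-th item lies in cell $b$. Set $q_i(b)=(\hat P_i(b)+1/n)/(1+J/n)$.
> 3. For each $i$, build a search structure that locates an item of cell $b$ in time $O(1+\log(1/q_i(b)))$.

To run a template on $x$, first find the cell $B_i$ of each $x_i$. This cost is governed by the negative log-likelihood
$$\ell(x)=\sum_{i=1}^n\log\frac1{q_i(B_i)} .$$
The remaining work is measured by an *overhead* $\Phi(x)$.

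For sorting, we mergesort each cell. With $N_b$ items in cell $b$, put $\Phi=\sum_bN_b\log N_b$.

For triangulation, let $F_i$ be the set of triangles whose open circumdisk contains $x_i$, and let $a_i=\min\{|F_i|,\Lambda\}$. Call $x_i$ *tame* if $|F_i|<\Lambda$. We insert the tame points into $\mathrm{DT}(V)$, triangulate the others from scratch, merge the two results, and delete $V$. With $N_b$ tame points in the circumdisk of $b$, put $\Phi=\sum_ia_i+\sum_bN_b\log N_b$.

Every template returns the correct output. Only the running time depends on the fit.

The *boundaries* of a sorting template are its pivots. Those of a Delaunay template are the circumcircles of $\mathrm{DT}(V)$ and the lines through its edges. A finite set of boundaries partitions the line or the plane into *faces*.

### 2.2 Spectral Routing

The pairwise embedding of Nguyen and Zhang is computed from the ranking, which we do not yet have. We instead compare a few items with stored boundaries.

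> **Algorithm 2: Spectral Router**
>
> **Input:** A partition $\mathcal A$ with $d$ faces. **Output:** A map $g$ from instances to $[M]$.
>
> 1. Set $s=K\Lambda^4$, $M=K\Lambda^2$ and $m=n^3d^4$. Choose $S\subseteq[n]$ uniformly among sets of size $s$.
> 2. For $i\in S$ and each face $f$, let $w_{if}$ be $1/d$ plus the frequency of $\{x_i\in f\}$ in $m$ instances. Define $X(x)\in\mathbb R^{sd}$ by $X(x)_{if}=\mathbf 1[x_i\in f]/\sqrt{w_{if}}$.
> 3. Embed $m$ further instances as the rows of a matrix. Let $\Pi$ project onto its right singular vectors with singular value above $\sqrt{2m}$.
> 4. Draw $M$ further instances $y^1,\dots,y^M$, called anchors, and a Gaussian matrix $R$ with $\Theta(\log n)$ rows.
> 5. Return $g(x)=\arg\min_c\|R\Pi X(x)-R\Pi X(y^c)\|$, breaking ties by index.

The columns of $R\Pi$ are precomputed, and $X(x)$ has $s$ nonzero entries. For polynomially many boundaries, evaluating $g$ therefore takes time $O((s+M)\log n)$. This is $o(n)$ when $K\le n/\Lambda^6$.

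**Remarks.** Choosing the dimension by a threshold follows Nguyen and Zhang (2023), who build on Zhang and Zhou (2022). Their analysis bounds the number of wrong labels, and so needs separated centers. We bound the distance between components that share a cluster, which needs no separation. SVD projection for mixtures goes back to Vempala and Wang (2004). The weights $w_{if}$ play the role of the reduction to isotropic mixtures in Rabani, Schulman and Swamy (2014).

### 2.3 Iterative Refinement

Components that look alike on $\mathcal A$ may differ on the cells of a template fitted afterwards. We therefore alternate between clustering and fitting.

> **Algorithm 3: Spectral Routing with Refinement**
>
> 1. Let $\mathcal A_1$ have one face. Choose $T$ uniformly from $[K^2\Lambda^2]$.
> 2. For $t=1,\dots,T$:
>    - Run Algorithm 2 on $\mathcal A_t$, and use the router to cluster $n^6$ instances.
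>    - For each cluster with at least $n^3$ instances, run Algorithm 1 on the first $n^3$.
>    - Form $\mathcal A_{t+1}$ by adding the boundaries of these templates to those of $\mathcal A_t$.
> 3. Return the router and templates of round $T$.

A new instance is solved by the template of its cluster. If there is none, we use mergesort or a standard $O(n\log n)$ triangulation algorithm.

**Intuition behind Algorithm 3.** Refining a partition can only increase the distances between components, and these distances are bounded. In most rounds, the new templates therefore reveal almost no difference that the router missed. This is an increment argument of the kind used for regularity lemmas (Frieze and Kannan 1999).

### 2.4 Routing by a Sequence of Choices

When $K$ exceeds $n$, a rank-$K$ projection may retain too much noise. For sorting, we can instead reveal the cells of a few items one at a time and refit after each. A *box* is a product of $n$ intervals.

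> **Algorithm 4: Choice Tree**
>
> **Input:** $\varepsilon\in(0,1)$. **Output:** A tree of boxes with templates.
>
> 1. Set $L=\lceil\log(Kn)\rceil$, $\theta=2^{-\varepsilon L}/(K\Lambda)$, $r=\lceil Cn^\varepsilon L\rceil$ and $m=\lceil2r/\theta\rceil$, where $C$ is a large constant. The root is the whole space.
> 2. For each depth $t=0,\dots,L-1$, draw $m$ instances. A box at depth $t$ is *active* if it contains at least $r$ of them. For each active box $c$:
>    - Run Algorithm 1 on the first $r$ instances in $c$.
>    - Choose $i(c)\in[n]$ uniformly. The children of $c$ are $c\cap\{x_{i(c)}\in b\}$, for the cells $b$ of its template.

We build $\Lambda$ independent trees and store only the active boxes. Given $x$, we collect the templates along its path in every tree. We estimate $\ell(x)$ for each from $\Theta(\Lambda^3)$ random items, and run the template with the smallest estimate.

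**Remarks.** Inside a box, the data follow a mixture with posterior weights. Each node thus refits a single model to a reweighted mixture, in loose analogy with the weighted M-step of Nguyen and Zhang. The analysis adapts the information count behind the pinning lemma (Montanari 2008; Raghavendra and Tan 2012).

## 3 Theoretical Analysis

This section states the guarantees. The appendices contain the proofs.

### 3.1 Spectral Routing

**Theorem 1.** *Let $K\le n/\Lambda^6$. For sorting and for Delaunay triangulation, there is a self-improving algorithm with $n^{O(1)}$ training instances, training time and storage that satisfies the following for every mixture (1). With probability at least $1-1/n$ over training, its limiting complexity is $O(n+H)$. For sorting, its expected number of comparisons is at most*
$$H+O(n).$$
*All implied constants and exponents are absolute.*

Both time bounds are optimal, and so is the coefficient of $H$ in the comparison bound. The range of $K$ includes the whole range treated by Cheng and Wong.

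The proof shows that a routed instance behaves like a draw from a product distribution with $O(n/\log^2n)$ altered items on average. Each altered item costs a template $O(\log^2n)$ extra time.

### 3.2 Routing by a Sequence of Choices

Below, $\tilde O$ hides powers of $\log(Kn)$.

**Theorem 2.** *Let $K\le2^{\sqrt n}$ and $\varepsilon\in(0,1)$. There is a self-improving sorter with $\tilde O(K(Kn)^\varepsilon)$ training instances, and with training time and storage $\tilde O((Kn)^{1+\varepsilon})$, that satisfies the following for every mixture (1). With probability at least $1-1/n$ over training, its limiting complexity is*
$$O\big((n+H)/\varepsilon^2\big).$$

Conditioning on $\log K$ items could create $n^{\log K}$ boxes, so the storage bound needs an explanation. Suppose a component has about $h$ bits of entropy per item. After about $\varepsilon L/h$ choices, its typical boxes still hold a fraction $2^{-\varepsilon L}$ of its mass. Not knowing the label costs about $L$ bits in total over these choices, or $O(h/\varepsilon)$ per choice. Some box along the way therefore already predicts the items well enough.

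## 4 Comparison with Earlier Bounds

The table lists the guarantees for fixed $\varepsilon$.

| Problem | Source | Range of $K$ | Limiting complexity | Storage |
|---|---|---|---|---|
| Sorting | Cheng, Jin and Yan | any | $O(n\log K+H)$ | $O(Kn+K^\varepsilon n^{1+\varepsilon})$ |
| Sorting | Theorem 1 | $\le n/\Lambda^6$ | $O(n+H)$, with $H+O(n)$ comparisons | $n^{O(1)}$ |
| Sorting | Theorem 2 | $\le2^{\sqrt n}$ | $O(n+H)$ | $\tilde O((Kn)^{1+\varepsilon})$ |
| Delaunay | Cheng and Wong | $o(\sqrt n)$ | $O(n\log K+H)$ | $n^{O(1)}$ |
| Delaunay | Theorem 1 | $\le n/\Lambda^6$ | $O(n+H)$ | $n^{O(1)}$ |

For example, if $K=n^{1/3}$ and every $H_k$ is $O(n)$, the bound falls from $O(n\log n)$ to $O(n)$. The training and storage exponents in Theorem 1 are much larger than in the earlier works. Theorem 2 avoids this cost for sorting.

**Training Size.** Optimal sorting needs $\Omega(K)$ training instances. Take equal weights, and let the components be point masses at $K$ independent uniform permutations, so that $H\le\log K$. After at most $K/2$ training instances, a new instance has an unseen label with probability at least $1/2$. It is then a uniform permutation independent of the training data. The average cost is therefore at least $\frac12\log n!$.

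## 5 Conclusion

A hidden mixture can be sorted or triangulated as fast, up to a constant factor, as if its label were supplied. The router does not have to recover that label. It only has to find a cluster whose components agree on most items. We have not settled Delaunay triangulation for $K>n/\Lambda^6$, or the comparison bound $H+O(n)$ in that range.

## References

- Ailon, N.; Chazelle, B.; Clarkson, K. L.; Liu, D.; Mulzer, W.; and Seshadhri, C. 2011. Self-improving algorithms. *SIAM J. Comput.* 40.
- Barnette, D. 1966. Trees in polyhedral graphs. *Canad. J. Math.* 18.
- Chazelle, B. 1992. An optimal algorithm for intersecting three-dimensional convex polyhedra. *SIAM J. Comput.* 21.
- Chazelle, B.; Devillers, O.; Hurtado, F.; Mora, M.; Sacristán, V.; and Teillaud, M. 2002. Splitting a Delaunay triangulation in linear time. *Algorithmica* 34.
- Cheng, S.-W.; Chiu, M.-K.; Jin, K.; and Wong, M. T. 2020. A generalization of self-improving algorithms. arXiv:2003.08329.
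- Cheng, S.-W.; Jin, K.; and Yan, L. 2020. Extensions of self-improving sorters. *Algorithmica* 82. arXiv:1906.08448.
- Cheng, S.-W.; and Wong, M. T. 2021. Self-improving Voronoi construction for a hidden mixture of product distributions. *ISAAC*.
- Feldman, J.; O'Donnell, R.; and Servedio, R. 2008. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.* 37.
- Frieze, A.; and Kannan, R. 1999. Quick approximation to matrices and applications. *Combinatorica* 19.
- Gilbert, E. N.; and Moore, E. F. 1959. Variable-length binary encodings. *Bell Syst. Tech. J.* 38.
- Matoušek, J.; Seidel, R.; and Welzl, E. 1990. How to net a lot with little: small ε-nets for disks and halfspaces. *SoCG*.
- Montanari, A. 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Nguyen, D.; and Zhang, A. Y. 2023. Efficient and accurate learning of mixtures of Plackett-Luce models. *AAAI*. arXiv:2302.05343.
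- Rabani, Y.; Schulman, L.; and Swamy, C. 2014. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*.
- Raghavendra, P.; and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Vempala, S.; and Wang, G. 2004. A spectral algorithm for learning mixture models. *J. Comput. Syst. Sci.* 68.
- Zhang, A. Y.; and Zhou, H. H. 2022. Leave-one-out singular subspace perturbation analysis for spectral clustering. arXiv preprint.

# Appendix

## A Preliminaries

### A.1 Probabilistic Tools

We use Hoeffding's inequality, also for sampling without replacement, and the Chernoff bound. We also use three standard facts.

**(P1) Uniform convergence.** For $r\ge2$ independent samples, the frequencies of all intervals, triangles and disks are within $\eta$ of their probabilities, except with probability $r^{O(1)}e^{-r\eta^2/32}$ (Vapnik–Chervonenkis).

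**(P2) Random projection.** A suitably scaled Gaussian matrix $R$ with $C\log n$ rows satisfies $\frac12\|v\|\le\|Rv\|\le\frac32\|v\|$ for each fixed $v$, except with probability $n^{-2}$ (Johnson–Lindenstrauss).

**(P3) Continuity of entropy.** Two laws on $J$ points at total variation distance $\eta$ have entropies differing by at most $1+\eta\log J$ (Fano's inequality, applied to an optimal coupling).

**Lemma 1 (Validation).** *Suppose training produces an algorithm with a computable cost between $0$ and $O(n\log^2n)$, whose mean is at most $A$ with probability at least $1/2$ over training. Train $2\Lambda$ copies, average each cost over $\Theta(\log^5n)$ fresh instances, and keep the best copy. With probability at least $1-1/n$, its mean cost is at most $A+2n$.*

*Proof.* Some copy has mean at most $A$, except with probability $n^{-2}$. By Hoeffding's inequality, all averages are within $n$ of their means, except with probability $n^{-2}$. ∎

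### A.2 Algorithmic Tools

**(A1)** For a positive distribution $q$ on ordered cells, one can build in near-linear time a search tree that locates an item of cell $b$ with at most $\log(1/q(b))+2$ comparisons (Gilbert and Moore 1959).

**(A2)** Among $N$ triangles with disjoint interiors, or in an arrangement of $N$ lines and circles, a point can be located in time $O(\log(N+2))$ after polynomial preprocessing, by the slab method.

**(A3)** Any $rn$ planar points have a subset of size $O(n)$, computable in polynomial time, that meets every disk containing more than $r$ of them (Matoušek, Seidel and Welzl 1990).

**(A4)** From $\mathrm{DT}(Y)$ and $\mathrm{DT}(Y')$ one can compute $\mathrm{DT}(Y\cup Y')$ in deterministic linear time (Chazelle 1992). From $\mathrm{DT}(Y\cup Y')$ one can compute $\mathrm{DT}(Y)$ in expected linear time (Chazelle et al. 2002).

**(A5)** Let $Y$ lie inside the convex hull of $V$. Given $\mathrm{DT}(V)$ and the set $Y_b\subseteq Y$ in the circumdisk of each triangle $b$, one can compute $\mathrm{DT}(V\cup Y)$ in time $O(|V|+\sum_b|Y_b|\log(2+|Y_b|))$.

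This is the insertion step of Ailon et al. (2011). Cut each Voronoi cell of $V$ into a fan around its site $v$. On the piece spanned by $v$ and the circumcenters of $b$ and $b'$, only $\{v\}\cup Y_b\cup Y_{b'}$ can supply a nearest site, because $\|y-p\|^2-\|y-v\|^2$ is affine in $y$. The same holds on unbounded pieces, where this function is nondecreasing along the unbounded directions. Each $b$ occurs in six pieces. One computes these small Voronoi diagrams and glues them.

**(A6)** Every 3-connected planar graph has a spanning tree of maximum degree three (Barnette 1966).

## B Templates

**Lemma 2.** *For either problem, the following hold.*

*(a) A template runs in expected time $O(n+\ell+\Phi)$. A sorting template built with (A1) uses at most $\ell+\Phi+2n$ comparisons. On every instance, $\ell+\Phi=O(n\log^2n)$.*

*(b) The overhead $\Phi$ depends only on the faces containing the items. Changing one item changes it by $O(\log^2n)$.*

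*(c) For any fixed template and any $k$,*
$$\sum_iH_{P^k}(B_i)\le H_k+O(n+\mathbb E_{P^k}\Phi).$$
*For sorting, the left side is at most $H_k+2n$.*

*(d) Fit a template to $r=n^3$ independent instances from a law with marginals $Q_1,\dots,Q_n$, and let $Q=\bigotimes_iQ_i$. Except with probability $e^{-\Omega(n)}$, we have $q_i(b)=\Omega(Q_i(b))$ for all $i,b$, and $\mathbb E_Q\Phi=O(n)$.*

*Proof.* (a) For sorting, use (A1) and the bound $N\log N$ on the comparisons of mergesort.

For triangulation, apply (A2) to the at most $2^{2^j}$ triangles with $q_i(b)\ge2^{-2^j}$, for $j=0,1,\dots$. Querying these structures in order finds $B_i$ in time $O(1+\log(1/q_i(B_i)))$. The set $F_i$ contains $B_i$ and is connected in the dual graph. A search stopped after $\Lambda$ members therefore takes time $O(a_i)$, and it either lists $F_i$ or shows that $x_i$ is not tame.

By (A5), inserting the tame points takes time $O(n+\Phi)$. There are at most $\sum_ia_i/\Lambda$ other points, so triangulating them takes time $O(\sum_ia_i)$. By (A4), merging and deleting $V$ take expected time $O(n)$.

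The last claim follows from $q_i(b)=\Omega(1/n)$ and $\sum_bN_b\le n\Lambda$.

(b) The face of $x_i$ determines $B_i$ and $F_i$. Changing $x_i$ changes $a_i$ by at most $\Lambda$, and changes at most $2\Lambda$ counts $N_b$, each by one. Each such change moves $N_b\log N_b$ by $O(\log n)$.

(c) Under $P^k$ the $B_i$ are independent, so the left side is the entropy of $B=(B_1,\dots,B_n)$. It suffices to bound the length of a description of $B$ given the output.

For sorting, $B$ is determined by $\pi$ and the counts $(N_b)$, which take at most $4^n$ values.

For triangulation, record the outcomes of the $O(n)$ binary tests made by the deterministic merge in (A4). Together with $\mathrm{DT}(x)$, they determine $\mathrm{DT}(V\cup x)$. This graph is maximal planar, because its outer face is the bounding triangle, and so it is 3-connected. Fix a canonical spanning tree as in (A6), rooted at a pivot. We describe the $B_i$ from the root down.

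Let $p$ be the parent of $x_i$. We claim that every triangle $b$ of $\mathrm{DT}(V)$ crossed by the segment $px_i$ has $p$ or $x_i$ in its open circumdisk. Lift all points to the paraboloid. The lifted segment is an edge of the lower hull of $V\cup x$, so over $b$ it lies on or below the plane of the lifted triangle. By general position, the lift of $x_i$ is not on that plane. Hence one endpoint lies strictly below it, which proves the claim.

If $p=x_j$, then $B_i$ is thus reached from $B_j$ by a walk through at most $|F_j|+|F_i|$ adjacent triangles. We either describe this walk, with two bits per step and a stop symbol, or name $B_i$ with $O(\Lambda)$ bits. The shorter option takes $O(1+a_j+a_i)$ bits, including a flag.

If $p$ is a pivot, it lies in no open circumdisk, so the walk has at most $|F_i|$ triangles. We also name its first triangle, in unary, among those incident to $p$.

Every vertex has at most three tree edges, and the degrees in $\mathrm{DT}(V)$ sum to $O(n)$. The whole description is prefix-free and has length $O(n+\sum_ia_i)$. This proves (c).

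(d) Apply (P1) with $\eta=1/n$ to each coordinate. Then $q_i(b)\ge Q_i(b)/(1+J/n)$.

Let $D_b$ be the cell $b$ for sorting, and its open circumdisk for triangulation. It contains at most $r$ sample items, so $\sum_iQ_i(D_b)\le2$. Under $Q$, the number $W_b$ of items in $D_b$ is a sum of independent indicators. Hence $\mathbb EW_b\le2$ and $\mathbb EW_b^2\le6$. Finally, $\Phi\le\sum_b(W_b+W_b^2)$. ∎

## C Spectral Routing

The proof of Theorem 1 has three steps. We first show that components sharing a cluster are close on the partition seen by the router. We then extend this to the faces of the fitted templates. Lastly, we convert closeness into running time.

### C.1 The Distance within a Cluster

Let $\mathrm{TV}_{\mathcal A}$ be the total variation distance between the laws induced on the faces of $\mathcal A$. Define a pseudometric on labels by
$$\Delta_{\mathcal A}(k,l)=\frac1n\sum_{i=1}^n\mathrm{TV}_{\mathcal A}(P_i^k,P_i^l)\in[0,1].$$
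Let $(Z,x)$ be a fresh labelled instance. Given the training randomness and $g(x)$, let $Z'$ be a conditionally independent copy of $Z$.

**Lemma 3.** *If $d=n^{O(1)}$, the router of Algorithm 2 satisfies $\mathbb E\,\Delta_{\mathcal A}(Z,Z')=O(\Lambda^{-2})$, where the expectation includes training.*

*Proof.* **Estimation.** Let $G=\mathbb E[XX^\top]$, and let $\hat G$ be its empirical version from Step 3. The entries of $XX^\top$ lie in $[0,d]$. By Hoeffding's inequality, except with probability $e^{-\Omega(n)}$, the frequencies in Step 2 are accurate to $1/d$ and the entries of $\hat G$ to $1/(sd)$. In that case
$$w_{if}\ge\Pr(x_i\in f)\quad\text{for all }i,f,\qquad\|\hat G-G\|_{\rm op}\le1 .$$
Since $\Delta_{\mathcal A}\le1$, we may assume this event.

**Projection.** Put $\mu_k=\mathbb E_{P^k}X$. Then $G=G_0+\Sigma$, where $G_0=\sum_k\beta_k\mu_k\mu_k^\top$ has rank at most $K$ and $\Sigma=\mathbb E\,\mathrm{Cov}(X\mid Z)$. Conditional independence makes $\Sigma$ block diagonal. Its $i$-th block is at most $\mathrm{diag}_f(\Pr(x_i\in f)/w_{if})$, so $0\preceq\Sigma\preceq I$.

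By Weyl's inequality, at most $K$ eigenvalues of $\hat G$ exceed $2$. Thus $\Pi$ has rank at most $K$. Moreover $G_0\preceq\hat G+I$, so $(I-\Pi)G_0(I-\Pi)$ has norm at most $3$, and its rank is at most $K$. With $u=\Pi X(x)$, we get
$$\mathbb E\|u-\mu_Z\|^2=\operatorname{tr}(\Pi\Sigma)+\operatorname{tr}\big((I-\Pi)G_0(I-\Pi)\big)\le4K.\tag{2}$$

**Anchors.** Put $u_c=\Pi X(y^c)$, and let $\kappa(c)$ be a label $k$ minimizing $\|u_c-\mu_k\|$. Let $\mathcal E$ be the event that some anchor has label $Z$ and that (P2) holds for all $M$ vectors $u-u_c$. Then
$$\Pr(\mathcal E^c)\le\sum_k\beta_k(1-\beta_k)^M+\frac M{n^2}\le\frac KM+\frac1n .$$
On $\mathcal E$, let $c^*$ be the first anchor with label $Z$, and write $g=g(x)$. We have $\|u-u_g\|\le3\|u-u_{c^*}\|$, and therefore
$$\|\mu_{\kappa(g)}-\mu_Z\|\le2\|u_g-\mu_Z\|\le8\|u-\mu_Z\|+6\|u_{c^*}-\mu_Z\|.$$
Given $Z$ and the labels of the anchors, $y^{c^*}$ has law $P^Z$. So (2) bounds both terms, and
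$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\mu_{\kappa(g)}-\mu_Z\|\big]\le28\sqrt K.\tag{3}$$

**From means to total variation.** Let $\Delta_S$ be defined like $\Delta_{\mathcal A}$, with the average taken over $S$. Since $\sum_fw_{if}=2$, Cauchy–Schwarz gives
$$\Delta_S(k,l)=\frac1{2s}\sum_{i\in S,\,f}\sqrt{w_{if}}\,|(\mu_k-\mu_l)_{if}|\le\frac{\|\mu_k-\mu_l\|}{\sqrt{2s}}.$$
Over the choice of $S$, each of the $K^2$ differences $\Delta_{\mathcal A}(k,l)-\Delta_S(k,l)$ is centered and sub-Gaussian with variance proxy $1/(4s)$. Their maximum is nonnegative and has mean at most $\sqrt{\ln K/s}$. Combining this with (3),
$$\mathbb E\,\Delta_{\mathcal A}(Z,\kappa(g))\le\frac{28\sqrt K}{\sqrt{2s}}+\sqrt{\frac{\ln K}s}+\frac KM+O(1/n)=O(\Lambda^{-2}).$$
The same bound holds with $Z'$ in place of $Z$. The triangle inequality finishes the proof. ∎

### C.2 Proof of Theorem 1

There are at most $K^2\Lambda^2$ rounds, and each adds $O(Mn)$ boundaries. All partitions therefore have $n^{O(1)}$ faces, and training is polynomial. Define the cost $\Gamma(x)$ as $\ell+\Phi$ for the chosen template, or as $n\Lambda$ if the cluster has none. By Lemma 2(a), the running time is $O(n+\Gamma)$, and sorting uses $\Gamma+O(n)$ comparisons, including routing.

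**The last round changes little.** Imagine that all $K^2\Lambda^2$ rounds are run, and write $\Delta_t=\Delta_{\mathcal A_t}$. Each $\Delta_t(k,l)$ is nondecreasing in $t$ and lies in $[0,1]$. Since $T$ is uniform and independent of the rounds, telescoping gives
$$\mathbb E\sum_{k,l}\big(\Delta_{T+1}(k,l)-\Delta_T(k,l)\big)\le\Lambda^{-2}.$$
Together with Lemma 3, this shows that the router of round $T$ satisfies
$$\mathbb E\,\Delta_{T+1}(Z,Z')=O(\Lambda^{-2}).\tag{4}$$

**Poorly sampled clusters.** Let $Q^c_i$ be the law of $x_i$ given $g(x)=c$, and let $Q^c=\bigotimes_iQ_i^c$. Call $c$ *sound* if it has a template that satisfies the conclusions of Lemma 2(d) for $Q^c$.

Clusters of probability below $n^{-2}$ have total probability at most $1/n$. Every other cluster receives $n^3$ instances, except with probability $e^{-\Omega(n)}$. Given the cluster assignments, those instances are independent draws from the law of the cluster, so Lemma 2(d) applies. Hence $g(x)$ is unsound with probability $O(1/n)$. This event contributes $O(\log^2n)$ to $\mathbb E\Gamma$.

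**Coupling within a cluster.** Fix the training outcome and a cluster $c$ of positive probability. Write $\beta_{k|c}=\Pr(Z=k\mid g(x)=c)$. The router reads only the items in $S$. So, given $g(x)=c$ and $Z=k$, the other items are still independent with laws $P_i^k$. In particular, $Q_i^c=\sum_l\beta_{l|c}P_i^l$ for $i\notin S$. By convexity,
$$e(c,k):=s+\sum_i\mathrm{TV}_{\mathcal A_{T+1}}(P_i^k,Q_i^c)\le2s+n\sum_l\beta_{l|c}\Delta_{T+1}(k,l).$$
Since $s\le n/\Lambda^2$, equation (4) yields
$$\mathbb E\,e(g(x),Z)=O(n/\Lambda^2).\tag{5}$$

Now let $c$ be sound. The law of $x$ given $(g(x),Z)=(c,k)$ can be coupled with $P^k$ so that only items in $S$ differ. Coupling coordinate by coordinate, $P^k$ and $Q^c$ can be made to differ in the faces of at most $e(c,k)-s$ items on average. The partition $\mathcal A_{T+1}$ includes all boundaries of the template. Lemma 2(b) and (d) therefore give
$$\mathbb E[\Phi\mid c,k]+\mathbb E_{P^k}\Phi=O\big(n+e(c,k)\Lambda^2\big).\tag{6}$$
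For every $k$ with $\beta_{k|c}>0$, we also have
$$\begin{aligned}
\mathbb E[\ell\mid c]&\le\sum_iH_{Q^c}(B_i)+O(n)\\
&\le\sum_iH_{P^k}(B_i)+O\big(n+e(c,k)\Lambda\big)\\
&\le H_k+O\big(n+e(c,k)\Lambda^2\big).
\end{aligned}\tag{7}$$
The first line uses Lemma 2(d), the second uses (P3), and the third uses Lemma 2(c) with (6).

**Putting the bounds together.** Average (6) and (7) over $k$ with weights $\beta_{k|c}$, and then over clusters and training. By (5),
$$\mathbb E\,\Gamma\le\bar H+O(n)\le H+O(n).$$

For triangulation, Markov's inequality shows that the mean cost of the trained algorithm is $O(n+H)$ with probability at least $1/2$.

For sorting, every training outcome gives a correct sorter, which makes at least $H$ comparisons on average. Its mean cost is therefore at least $H-C'n$, for an absolute constant $C'$. Apply Markov's inequality to the excess over this lower bound. It shows that the mean cost is $H+O(n)$ with probability at least $1/2$.

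In both cases, Lemma 1 raises the probability to $1-1/n$. ∎

## D The Choice Tree

We analyze Algorithm 4 with parameter $\varepsilon$, and halve $\varepsilon$ at the end. Write $\ell_c$ for the negative log-likelihood of the template at box $c$. On every instance, $\ell_c\le n\log(2n)$.

### D.1 Likelihood Controls the Running Time

**Lemma 4.** *Every sorting template satisfies $\Phi(x)\le\ell(x)$ for all $x$. A template fitted to $r$ instances can be stored in space $O(nr)$ and run in time $O(n+\ell)$.*

*Proof.* Each cell contains exactly $r$ sample items, so $\sum_iq_i(b)=1$. The AM–GM inequality gives $\prod_{i:B_i=b}q_i(b)\le N_b^{-N_b}$. Taking logarithms and summing over $b$ proves $\Phi\le\ell$.

For each $i$, at most $r$ cells were observed. Merge each run of unobserved cells into one leaf with their total weight, and apply (A1). Inside such a leaf, use binary search on $V$. An unobserved cell has $q_i(b)=1/(2n)$, so this extra search takes time $O(\log(1/q_i(b)))$. ∎

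Write $P_i(b\mid c)$ for the probability under $P$ that item $i$ lies in $b$, given that the instance lies in $c$. Define $P_i^k(b\mid c)$ in the same way.

**Lemma 5.** *Except with probability $1/n$, a choice tree has both of the following properties.*

*(i) Each of its boxes of depth less than $L$ with $P(c)\ge\theta$ is active.*

*(ii) At each active box $c$, for all $i$ and $b$,*
$$\log\frac1{q_i(b)}\le3+\frac1\varepsilon\log\frac1{P_i(b\mid c)}.$$

*Proof.* The boxes at one depth are disjoint, and they are fixed before the sample for that depth is drawn. At most $1/\theta$ of them have probability at least $\theta$. Each of these is inactive with probability at most $e^{-r/4}$, by the Chernoff bound.

For (ii), condition on which sample instances lie in which boxes. The $r$ instances used at $c$ are then independent with law $P(\cdot\mid c)$. Split the line into $\lceil4n^\varepsilon\rceil$ intervals of equal mass under $P_i(\cdot\mid c)$. Each receives at least half its expected count, except with probability $\exp(-rn^{-\varepsilon}/40)$. There are $(Kn)^{O(1)}$ events in all, so a union bound applies when $C$ is large.

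If $P_i(b\mid c)\ge n^{-\varepsilon}$, the intervals contained in $b$ carry at least half its mass. Hence $\hat P_i(b)\ge P_i(b\mid c)/4$ and $q_i(b)\ge P_i(b\mid c)/8$. Otherwise,
$$\log(1/q_i(b))\le1+\log n\le1+\varepsilon^{-1}\log(1/P_i(b\mid c)).\qquad∎$$

### D.2 A Good Template on the Path

**Lemma 6.** *Fix $k$ with $\beta_k\ge1/(K\Lambda)$, and put $h=H_k/n+4$. The following holds for all $x$ outside a set of $P^k$-probability $O(\log^2n/\sqrt n)$. With probability at least $1/2$ over the tree, some active box $c\ni x$ has $\ell_c(x)=O(nh/\varepsilon^2)$.*

*Proof.* Let $\tau=\lfloor\varepsilon L/(8h)\rfloor$. If $\tau=0$, then $\log(2n)\le2L\le16h/\varepsilon$, and the root suffices. Otherwise
$$\varepsilon L/(16h)\le\tau<L\le2\sqrt n .$$

Let $c_0\supseteq c_1\supseteq\cdots$ be the path of $x$. When $c_t$ is active, let $B_i$ be the cell of $x_i$ in its template, and put
$$u_t=\frac1n\sum_i\log\frac1{P_i(B_i\mid c_t)},\qquad v_t=\frac1n\sum_i\log\frac1{P^k_i(B_i\mid c_t)} .$$
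Call the path *irregular* if some active $c_t$ with $t<\tau$ has $v_t>h$.

**Irregular paths are rare.** Fix the tree and an active box $c$ of depth $t<\tau$ with $P^k(c)>0$. Draw $x$ from $P^k(\cdot\mid c)$. This is a product law, and it differs from $P^k$ in at most $t$ coordinates. By Lemma 2(c),
$$\mathbb E\,v_t\le\frac{H_k+2n+t\log n}{n}\le h-1 .$$
Any law $p$ on $n$ points has $\sum_bp(b)\log^2(1/p(b))=O(\log^2n)$. Hence $\operatorname{Var}v_t=O(\log^2n/n)$.

By Chebyshev's inequality and a union bound over $t$, the path of $x\sim P^k$ is irregular with probability $O(\log^2n/\sqrt n)$. By Markov's inequality, every $x$ outside a set of probability $O(\log^2n/\sqrt n)$ has an irregular path with probability at most $1/8$ over the tree. Fix such an $x$. From now on, only the tree is random.

**Counting information.** Let $\sigma$ be the first $t<\tau$ at which $c_t$ is inactive or $v_t>h$. Let $\sigma=\tau$ if there is no such $t$. The event $\{t<\sigma\}$ and the values $u_t,v_t$ are determined before $i(c_t)$ is drawn. On this event, averaging over $i(c_t)$ gives
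$$\mathbb E_{i(c_t)}\log\frac{P(c_t)}{P(c_{t+1})}=u_t,\qquad\mathbb E_{i(c_t)}\log\frac{P^k(c_t)}{P^k(c_{t+1})}=v_t .$$
Summing the second identity over $t<\sigma$ gives
$$\mathbb E\log\frac1{P^k(c_\sigma)}=\mathbb E\sum_{t<\sigma}v_t\le\tau h\le\frac{\varepsilon L}8.\tag{8}$$
We have $P\ge\beta_kP^k$ and $\log(1/\beta_k)\le L$. Summing the first identity therefore gives
$$\mathbb E\sum_{t<\sigma}u_t=\mathbb E\log\frac1{P(c_\sigma)}\le\frac{9L}8.\tag{9}$$

**Finding the box.** Apply Markov's inequality to (8) and (9). With probability at least $1-3/8-1/n\ge1/2$, all of the following hold:

- $P^k(c_\sigma)\ge2^{-\varepsilon L}$;
- $\sum_{t<\sigma}u_t\le9L$;
- the path is not irregular;
- both conclusions of Lemma 5 hold.

Then $P(c_\sigma)\ge\theta$, so $c_\sigma$ is active. Since the path is not irregular, this forces $\sigma=\tau$. Some $t<\tau$ thus has $u_t\le9L/\tau\le144h/\varepsilon$. By Lemma 5(ii),
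$$\ell_{c_t}(x)\le n(3+u_t/\varepsilon)=O(nh/\varepsilon^2).\qquad∎$$

### D.3 Proof of Theorem 2

**Routing.** An instance meets at most $\Lambda L$ templates. Following its paths and computing all estimates takes time $O(L\Lambda^5)=O(n)$. Each sampled term lies in $[0,\log(2n)]$. By Hoeffding's inequality, all estimates of $\ell_c(x)$ are accurate to within $n$, except with probability $1/n$. The selected template is then within $2n$ of the best candidate.

**Running time.** For a label $k$ and an instance $x$ covered by Lemma 6, all $\Lambda$ trees fail with probability at most $1/n$. Labels with $\beta_k<1/(K\Lambda)$ have total probability at most $1/\Lambda$. All exceptional events together therefore have probability $O(1/\Lambda)$, and on them $\ell\le n\log(2n)$. So the selected template satisfies
$$\mathbb E\,\ell\le\sum_k\beta_k\,O\Big(\frac{H_k+n}{\varepsilon^2}\Big)+O(n)=O\Big(\frac{n+H}{\varepsilon^2}\Big).$$
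Lemma 4 converts this into running time. Markov's inequality and Lemma 1 give success probability $1-1/n$.

**Resources.** One tree uses $Lm=\tilde O(K(Kn)^\varepsilon n^\varepsilon)$ instances. Each depth has at most $m/r$ active boxes. Each box takes space $O(nr)$ and is built in time $\tilde O(nr)$. Sending a training instance to its box takes time $O(L\log n)$. There are $O(\Lambda^2)$ trees, counting the copies used for validation. Replacing $\varepsilon$ by $\varepsilon/2$ gives the stated bounds. ∎
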